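\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathrsfs,amssymb,amsmath,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\V}{\mathbb V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\hA}{\widehat{\mathbf A}}
\newcommand{\hB}{\widehat{\mathbf B}}
\newcommand{\hC}{\widehat{\mathbf C}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\diag}{diag}

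\begin{document}

\title{A Short Proof of the Exact Controllability Criteria for\\ Mean-Field Type Linear Game-Based Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Yu characterized the exact controllability of a linear mean-field type game-based control system (MF-GBCS) by a Gramian and, for time-invariant coefficients, by a rank condition. We give a short self-contained proof under their assumptions: the coefficients are bounded and deterministic, the Brownian motion is scalar, the agents' control weights have bounded inverses, and the regulator's diffusion coefficients have uniformly full row rank. One Neumann series solves both the dual equation and the backward equation. Iterating the It\^o isometry then writes the Gramian as a sum of squares of explicit deterministic kernels. In the time-invariant case, the rank condition is read off from their Taylor coefficients. The observability criterion and the closed-form steering control follow as well.
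\end{abstract}

\section{Introduction}

In a game-based control system (GBCS), introduced by Zhang and Guo \cite{ZG1,ZG2}, a regulator acts on a state which is also driven by rational agents. The agents answer the regulator's control with a Nash equilibrium, so the regulator has to control a coupled forward-backward system. Chen and Yu \cite{CY} studied the linear case in which expectations enter the dynamics and the costs. Their coefficients are bounded and deterministic and satisfy two non-degeneracy conditions, Assumptions (H2) and (H4) below. Their main result is that the system is exactly controllable if and only if an $n\times n$ Gramian $\bG$ is non-singular and, when the coefficients are time-invariant, if and only if a finite Kalman-type matrix has rank $n$. They also deduce an observability criterion and a formula for a steering control. We reprove all of these statements under the same assumptions.

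The use of backward stochastic differential equations (BSDEs) for exact controllability goes back to Peng \cite{P}, whose rank condition was reduced to a finite one by L\"u and Zhang \cite{LZbook}. Gramian and observability criteria were developed by Liu and Peng \cite{LP} and Wang et al.\ \cite{WYYY}, and for GBCSs by Liu and Yu \cite{LY}. Yu \cite{Yu} obtained the Gram-type and Kalman-type criteria for mean-field systems. The proof in \cite{CY} transforms the MF-GBCS into a mean-field BSDE, takes its solvability from \cite{BDLP}, and takes the rank condition from \cite[Theorem 5.9]{Yu}.

The closest work to ours is that of Sun, Yuan and Zuo \cite[Section 2]{SYZ}, which contains the shortest proof of Yu's criteria that we know of. Combined with the transformation in \cite{CY}, it also applies to the MF-GBCS. It quotes the well-posedness of the forward and backward mean-field equations. For the rank condition, it embeds the dual equation in an SDE of twice the dimension. The unobservable subspace of that SDE is found by an induction on semimartingale decompositions in one direction and by an invariance argument in the other, and it is brought back to the original dimension through coupled recursions of subspaces \cite[Lemmas 2.4--2.8]{SYZ}.

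Our proof is simpler in three respects.
\begin{enumerate}[(i).]
\item For the rank condition, the chain of arguments just described is replaced by one identity,
\[
\bG=\sum_{k\ge0}\int_{0<t_0<\dots<t_k<T}\Gamma_k\Gamma_k^\top\dd t_0\cdots\mathrm dt_k ,
\]
where the $\Gamma_k$ are explicit products of deterministic matrices (Proposition \ref{P:series}). The identity is the It\^o isometry, iterated, and it holds for time-varying coefficients too. For time-invariant ones, Taylor expansion gives necessity and sufficiency together, as in the textbook proof for ODEs.

\item No theory of mean-field SDEs or of BSDEs is needed. When its drift is taken as the unknown, the backward system is the transpose of the dual system. Hence one Neumann series solves both (Proposition \ref{P:dual}).

\item Each pair of coefficients $M,\bar M$ is treated as one operator. The passage to the backward system then amounts to solving one linear equation by a right inverse (Lemma \ref{L:red}).
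\end{enumerate}
Apart from the elementary rules of stochastic integration, the only probabilistic result we quote is the martingale representation theorem.

These devices have precedents. Series of the above kind are the classical Gramians of bilinear systems \cite{DIR}, whose relation to It\^o systems is discussed in \cite{BD}. Probabilistically, they come from the Wiener chaos expansion of the solution of an SDE \cite{VK}. Treating a linear BSDE as the adjoint of a forward equation goes back to Bismut \cite{Bi} and underlies the transposition method of L\"u and Zhang \cite{LZ}. The splitting of a process into its mean and its centered part is standard in mean-field control \cite{Yo}. The change of control is that of \cite{P,CY}. The factorization $\bG=\K\K^*$ is classical, and we use it as in \cite[Theorem 2.2]{SYZ}. Our contribution is the mean-field form of the series and the resulting short proof. A different deterministic test for time-invariant mean-field systems, based on Riccati equations, is given by An, Gao and Wang \cite{AGW}.

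Section \ref{S:form} sets up the problem. Section \ref{S:exact} proves the Gram-type, Kalman-type and observability criteria. Section \ref{S:steer} constructs the regulator's control.

\section{Problem formulation}\label{S:form}

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)_{0\le t\le T}$. We write $\cH^k$ for the Hilbert space of square-integrable, progressively measurable $\R^k$-valued processes, with inner product
\[
(f,g)=\E\int_0^T\langle f(s),g(s)\rangle\dd s .
\]
The space $\cS^k$ consists of the continuous adapted processes $X$ with $\E\sup_s|X(s)|^2<\infty$. The column space of a matrix $M$ is denoted by $\Span M$.

The martingale representation theorem states that every $\zeta\in L^2_{\mathcal F_T}(\Omega;\R^k)$ equals $\E\zeta+\int_0^Tz\dd W$ for a unique $z\in\cH^k$. We use it in the following standard form.

\begin{lemma}\label{L:basic}
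For $f\in\cH^k$ and $y_T\in L^2_{\mathcal F_T}(\Omega;\R^k)$, there is a unique $(y,z)\in\cS^k\times\cH^k$ with $\mathrm dy=f\dd s+z\dd W$ and $y(T)=y_T$. If $X=p+\int_0^\cdot a\dd s+\int_0^\cdot b\dd W$ with $p\in\R^k$ and $a,b\in\cH^k$, then
\begin{equation}\label{parts}
\E\langle X(T),y_T\rangle-(X,f)=\langle p,y(0)\rangle+(a,y)+(b,z).
\end{equation}
\end{lemma}

\begin{proof}
The vector $y(0)$ and the process $z$ are determined by the representation
\[
\zeta:=y_T-\int_0^Tf\dd s=y(0)+\int_0^Tz\dd W,
\]
and the resulting $y$ lies in $\cS^k$ by Doob's inequality. By linearity, it suffices to check \eqref{parts} in two cases. If $a=0$, then $X$ is a martingale, and the left side is $\E\langle X(T),\zeta\rangle=\langle p,y(0)\rangle+(b,z)$ by the It\^o isometry. If $p=0$ and $b=0$, the left side is $\E\int_0^T\langle a(s),y_T-\int_s^Tf\dd t\rangle\dd s$ by Fubini's theorem. Conditioning on $\mathcal F_s$ turns this into $(a,y)$.
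\end{proof}

All coefficients below are bounded, measurable and deterministic, and they come in pairs $M,\bar M$ of equal size. Put $\widehat M=M+\bar M$ and
\[
[M]X:=MX+\bar M\,\E X=M(X-\E X)+\widehat M\,\E X .
\]
Thus $[M]$ acts as $M$ on centered processes and as $\widehat M$ on their orthogonal complement, the deterministic ones. We adopt one convention: \emph{when a matrix is defined by a formula in the coefficients, its hatted version is defined by the same formula with every coefficient hatted, and its barred version is the hatted one minus the original}. Then
\begin{equation}\label{calc}
[M_1]+[M_2]=[M_1+M_2],\qquad [M_1][M_2]=[M_1M_2],\qquad [M]^*=[M^\top].
\end{equation}

\subsection{The agents' game}

The regulator chooses $u_0\in\cH^{m_0}$, and Agent $i$ chooses $u_i\in\cH^{m_i}$ for $1\le i\le N$. The $\R^n$-valued state obeys
\[
\mathrm dx=\Big\{[A]x+\sum_{i=0}^N[B_i]u_i\Big\}\dd s+\Big\{[C]x+\sum_{i=0}^N[D_i]u_i\Big\}\dd W .
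\]
The cost of Agent $i$ is $\E\langle[H_i]x(T),x(T)\rangle+([Q_i]x,x)+([R_i]u_i,u_i)$, with symmetric weights. We keep the labels that the assumptions have in \cite{CY}.

\medskip
\noindent{\bf Assumption (H2).} Each $R_i(\cdot)$ and each $\widehat R_i(\cdot)$ has a bounded inverse.
\medskip

Let $\widetilde A$ and $\widetilde C$ be block diagonal with $N$ copies of $A$ and of $C$, respectively. Let $Q$ and $H$ be the block columns formed by the $Q_i$ and by the $H_i$. Put $\widetilde B=\diag(B_1,\dots,B_N)$, $\widetilde D=\diag(D_1,\dots,D_N)$, $R=\diag(R_1,\dots,R_N)$ and
\[
\begin{pmatrix}B^y&B^z\\ D^y&D^z\end{pmatrix}
=-\begin{pmatrix}B_1&\cdots&B_N\\ D_1&\cdots&D_N\end{pmatrix}R^{-1}\begin{pmatrix}\widetilde B^\top&\widetilde D^\top\end{pmatrix}.
\]
The MF-GBCS of \cite{CY} is the following system for $(x,y_{-0},z_{-0})\in\cS^n\times\cS^{Nn}\times\cH^{Nn}$:
\begin{equation}\label{GBCS}
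\left\{
\begin{aligned}
&\mathrm dx=\big\{[A]x+[B^y]y_{-0}+[B^z]z_{-0}+[B_0]u_0\big\}\dd s\\
&\qquad\ +\big\{[C]x+[D^y]y_{-0}+[D^z]z_{-0}+[D_0]u_0\big\}\dd W,\\
&\mathrm dy_{-0}=-\big\{[Q]x+[\widetilde A^\top]y_{-0}+[\widetilde C^\top]z_{-0}\big\}\dd s+z_{-0}\dd W,\\
&y_{-0}(T)=[H]x(T).
\end{aligned}
\right.
\end{equation}
These are the agents' first-order conditions, their controls being $-[R^{-1}\widetilde B^\top]y_{-0}-[R^{-1}\widetilde D^\top]z_{-0}$. Under the usual positivity conditions on the weights, the solutions correspond to Nash equilibria \cite[Section 2.1]{CY}. This serves only as motivation. Here, as in \cite{CY}, the controllability theorems are statements about \eqref{GBCS} and require no positivity of the weights.

\subsection{The regulator's problem}

\begin{definition}
A control $u_0\in\cH^{m_0}$ {\rm steers} $x_0\in\R^n$ to $x_T\in L^2_{\mathcal F_T}(\Omega;\R^n)$ if \eqref{GBCS} has a solution with $x(0)=x_0$ and $x(T)=x_T$. The MF-GBCS is {\rm exactly controllable} if every $x_0$ can be steered to every $x_T$. The {\rm null-controllable subspace} $\mathscr X$ is the set of those $x_0$ which can be steered to $0$.
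\end{definition}

\noindent{\bf Assumption (H4).} There is $\delta_0>0$ such that $D_0D_0^\top\ge\delta_0I_n$ and $\widehat D_0\widehat D_0^\top\ge\delta_0I_n$ almost everywhere on $[0,T]$.

\section{Exact controllability of MF-GBCS}\label{S:exact}

\subsection{Backward system and its dual}

Put $d=(1+N)n$, and let $P=(I_n\ \ 0)\in\R^{n\times d}$. With $D^\dagger=D_0^\top(D_0D_0^\top)^{-1}$ and $F=B_0D^\dagger$, define
\[
\bA=\begin{pmatrix}A-FC&B^y-FD^y\\-Q&-\widetilde A^\top\end{pmatrix},\quad
\bC=\begin{pmatrix}F&B^z-FD^z\\0&-\widetilde C^\top\end{pmatrix},\quad
\bB=\begin{pmatrix}B_0-FD_0\\0\end{pmatrix}.
\]
Under (H2) and (H4), these matrices and their hatted versions are bounded. They are the same as in \cite{CY}. The \emph{backward system}, with control $v\in\cH^{m_0}$ and unknown $(y,z)\in\cS^d\times\cH^d$, is
\begin{equation}\label{BS}
\mathrm dy=\big\{[\bA]y+[\bC]z+[\bB]v\big\}\dd s+z\dd W,\qquad
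y(T)=y_T:=\begin{pmatrix}x_T\\ {[H]}x_T\end{pmatrix}.
\end{equation}
We split $y=(x^\top,y_{-0}^\top)^\top$ and $z=(q^\top,z_{-0}^\top)^\top$, where $x$ and $q$ are $\R^n$-valued.

\begin{lemma}\label{L:red}
Assume (H2) and (H4). Then $x_0$ can be steered to $x_T$ if and only if, for some $v$, \eqref{BS} has a solution with $Py(0)=x_0$. In that case a steering control is
\begin{equation}\label{u0}
u_0=[D^\dagger]\big(q-[C]x-[D^y]y_{-0}-[D^z]z_{-0}\big)+[I-D^\dagger D_0]v .
\end{equation}
\end{lemma}

\begin{proof}
The diffusion coefficient of $x$ in \eqref{GBCS} equals $q$ precisely when
\[
[D_0]u_0=q-[C]x-[D^y]y_{-0}-[D^z]z_{-0}.
\]
By \eqref{calc}, $[D_0][D^\dagger]$ is the identity, so every $u_0$ of the form \eqref{u0} solves this equation. Conversely, every solution $u_0$ has that form, with $v=u_0$. Inserting \eqref{u0} in the drift of $x$ and using \eqref{calc} turns \eqref{GBCS}, together with $x(T)=x_T$, into \eqref{BS}.
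\end{proof}

The \emph{dual system} is
\begin{equation}\label{DS}
\mathrm d\xi=-[\bA^\top]\xi\dd s-[\bC^\top]\xi\dd W,\qquad \xi(0)=p\in\R^d .
\end{equation}

\begin{proposition}\label{P:dual}
Assume (H2) and (H4). For all $p$, $x_T$ and $v$, Equations \eqref{DS} and \eqref{BS} have unique solutions $\xi\in\cS^d$ and $(y,z)\in\cS^d\times\cH^d$, and
\begin{equation}\label{duality}
\langle p,y(0)\rangle=\E\langle\xi(T),y_T\rangle-([\bB^\top]\xi,v).
\end{equation}
\end{proposition}

\begin{proof}
Define an operator $\V$ on $\cH^d$ by
\[
(\V g)(t)=\int_0^t[\bA^\top]g\dd s+\int_0^t[\bC^\top]g\dd W .
\]
The Cauchy--Schwarz inequality and the It\^o isometry give $\E|(\V g)(t)|^2\le c\int_0^t\E|g(s)|^2\dd s$ for a constant $c$. Iterating this bound gives $\|\V^k\|^2\le(cT)^k/k!$. Hence $I+\V$ is invertible by its Neumann series, and so is its adjoint $I+\V^*$. Equation \eqref{DS} reads $(I+\V)\xi=p$. It therefore has a unique solution, and $\xi=p-\V\xi\in\cS^d$.

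Let $(y^f,z^f)$ be the pair of Lemma \ref{L:basic} with drift $f$ and terminal value $0$. Let $(y^\circ,z^\circ)$ be the pair with drift $0$ and terminal value $y_T$. Applying \eqref{parts} to $X=\V g$ and $(y^f,z^f)$, for arbitrary $g$, shows that
\[
\V^*f=-[\bA]y^f-[\bC]z^f .
\]
A solution of \eqref{BS} with drift $f$ must be $(y^\circ+y^f,z^\circ+z^f)$. This pair satisfies $f=[\bA]y+[\bC]z+[\bB]v$ if and only if
\[
(I+\V^*)f=[\bA]y^\circ+[\bC]z^\circ+[\bB]v,
\]
and exactly one $f\in\cH^d$ does so. Finally, \eqref{duality} is \eqref{parts} for $X=\xi$, since the terms containing $\bA$ and $\bC$ cancel.
\end{proof}

\subsection{Gram-type criterion}

The solution of \eqref{DS} is linear in $p$, so it has the form $\Phi(\cdot)^\top p$ for a $d\times d$ matrix process $\Phi$. For $\eta\in\R^n$, let $\xi_\eta=\Phi^\top P^\top\eta$ be the solution with $p=P^\top\eta$. The Gramian of \cite{CY} is
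\begin{equation}\label{G}
\bG=P\,\E\int_0^T\big\{\Phi\bB+(\E\Phi)\bar\bB\big\}\big\{\Phi\bB+(\E\Phi)\bar\bB\big\}^\top\dd s\;P^\top .
\end{equation}
With $y_T$ as in \eqref{BS}, define two bounded linear operators with values in $\R^n$:
\[
\K v=-P\,\E\int_0^T\big\{\Phi\bB+(\E\Phi)\bar\bB\big\}v\dd s,\qquad
\LL x_T=P\,\E\big(\Phi(T)y_T\big).
\]
From the definitions,
\begin{equation}\label{KK}
\K^*\eta=-[\bB^\top]\xi_\eta,\qquad \bG=\K\K^*,\qquad \langle\bG\eta,\eta\rangle=\|[\bB^\top]\xi_\eta\|^2 .
\end{equation}

\begin{theorem}\label{T:Gram}
Assume (H2) and (H4). Then $x_0$ can be steered to $x_T$ if and only if $x_0-\LL x_T\in\Span\bG$. In particular $\mathscr X=\Span\bG$, and MF-GBCS \eqref{GBCS} is exactly controllable if and only if $\bG$ is non-singular.
\end{theorem}

\begin{proof}
Taking $p=P^\top\eta$ in \eqref{duality}, for all $\eta$, shows that the solution of \eqref{BS} satisfies
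\begin{equation}\label{x0}
Py(0)=\LL x_T+\K v .
\end{equation}
By Lemma \ref{L:red}, $x_0$ can be steered to $x_T$ if and only if $x_0-\LL x_T$ is in the range of $\K$. This range is a subspace of $\R^n$, so by \eqref{KK} it equals $(\ker\K^*)^\perp=(\ker\bG)^\perp=\Span\bG$. The other assertions follow because $\LL0=0$.
\end{proof}

Next we compute $\bG$. Let $\Psi$ and $\widehat\Psi$ be the deterministic transition matrices given by
\[
\partial_t\Psi(s,t)=-\Psi(s,t)\bA(t),\qquad
\partial_t\widehat\Psi(s,t)=-\widehat\Psi(s,t)\hA(t),\qquad
\Psi(s,s)=\widehat\Psi(s,s)=I_d .
\]
On the simplices $\Delta_k=\{0<t_0<\dots<t_k<T\}$, define
\begin{align*}
\Gamma_0&=P\,\widehat\Psi(0,t_0)\hB(t_0),\\
\Gamma_k&=P\,\widehat\Psi(0,t_0)\hC(t_0)\Big(\prod_{i=1}^{k-1}\Psi(t_{i-1},t_i)\bC(t_i)\Big)\Psi(t_{k-1},t_k)\bB(t_k),\qquad k\ge1 .
\end{align*}
The product is taken from left to right, and it is $I_d$ when $k=1$.

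\begin{proposition}\label{P:series}
Assume (H2) and (H4). For every $\eta\in\R^n$,
\begin{equation}\label{series}
\langle\bG\eta,\eta\rangle=\sum_{k=0}^\infty\int_{\Delta_k}|\eta^\top\Gamma_k|^2\dd t_0\cdots\mathrm dt_k .
\end{equation}
\end{proposition}

\begin{proof}
Consider the row vectors $\mu=\E\xi_\eta^\top$ and $\rho=\xi_\eta^\top-\mu$. By \eqref{DS},
\[
\mathrm d\mu=-\mu\hA\dd s,\qquad \mathrm d\rho=-\rho\bA\dd s-(\mu\hC+\rho\bC)\dd W,
\]
with $\mu(0)=\eta^\top P$ and $\rho(0)=0$. Variation of constants gives
\[
\mu(t)=\eta^\top P\,\widehat\Psi(0,t),\qquad
\rho(t)=-\int_0^t\big\{\mu(s)\hC(s)+\rho(s)\bC(s)\big\}\Psi(s,t)\dd W(s).
\]
For $U,V\in\R^{d\times m_0}$, put $\varphi_t(U,V)=\E|\mu(t)U+\rho(t)V|^2$. Since $\mu$ is deterministic and $\rho$ is centered, the It\^o isometry yields
\begin{equation}\label{rec}
\varphi_t(U,V)=|\mu(t)U|^2+\int_0^t\varphi_s\big(\hC(s)\Psi(s,t)V,\ \bC(s)\Psi(s,t)V\big)\dd s .
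\end{equation}
By \eqref{KK}, $\langle\bG\eta,\eta\rangle=\int_0^T\varphi_t(\hB(t),\bB(t))\dd t$. Substituting \eqref{rec} into this integral $k$ times produces the terms of \eqref{series} with indices $0,\dots,k-1$, and a remainder $\int_{\Delta_k}\varphi_{t_0}(U,V)$. In the remainder, each of $U$ and $V$ is a product of $2k+1$ uniformly bounded matrices. As $\sup_t\E|\xi_\eta(t)|^2<\infty$, the remainder is at most $(c'T)^{k+1}/(k+1)!$ with $c'$ independent of $k$. It therefore tends to $0$.
\end{proof}

\subsection{Kalman-type criterion for time-invariant coefficients}

\noindent{\bf Assumption (H5).} The coefficients of the state equation and of the costs do not depend on time.
\medskip

Under (H5), the matrices $\bA,\bB,\bC$ and their hatted versions are constant. A \emph{word} $w$ is a product of $|w|\ge0$ factors, each equal to $\bA$ or $\bC$; the empty word is $I_d$. For $1\le k\le2d$, let $\mathcal D_k$ be the matrix formed by placing side by side the blocks
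\[
\hA^{k-1}\hB\qquad\text{and}\qquad \hA^{k-2-|w|}\,\hC\,w\,\bB\quad\text{for } |w|\le\min\{k-2,\ d-1\}.
\]
These are the matrices which \cite{Yu,CY} write by means of block-tensor products.

\begin{theorem}\label{T:Kalman}
Assume (H2), (H4) and (H5). Then
\[
\mathscr X=\Span\big\{P\,(\mathcal D_1\ \ \mathcal D_2\ \cdots\ \mathcal D_{2d})\big\}.
\]
Hence MF-GBCS \eqref{GBCS} is exactly controllable if and only if $P\,(\mathcal D_1\ \cdots\ \mathcal D_{2d})$ has rank $n$.
\end{theorem}

\begin{proof}
In the variables $\tau_0=t_0$ and $\tau_i=t_i-t_{i-1}$, the kernels are the entire functions
\[
\Gamma_0=Pe^{-\tau_0\hA}\hB,\qquad
\Gamma_k=Pe^{-\tau_0\hA}\,\hC\,e^{-\tau_1\bA}\,\bC\cdots\bC\,e^{-\tau_k\bA}\,\bB .
\]
By Theorem \ref{T:Gram} and \eqref{series}, $\eta\perp\mathscr X$ if and only if every $\eta^\top\Gamma_k$ vanishes on the open set $\Delta_k$. This holds if and only if $\eta^\top$ annihilates all Taylor coefficients of all the $\Gamma_k$ at $\tau=0$. Up to nonzero scalar factors, these coefficients are $P\hA^{j_0}\hB$ and $P\hA^{j_0}\hC\bA^{j_1}\bC\cdots\bC\bA^{j_k}\bB$. Every word has the form $\bA^{j_1}\bC\cdots\bC\bA^{j_k}$. Thus $\mathscr X$ is spanned by the columns of
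\begin{equation}\label{blocks}
P\hA^j\hB\quad\text{and}\quad P\hA^j\hC\,w\,\bB\qquad(j\ge0,\ w\text{ a word}).
\end{equation}

It remains to shorten this list. By the Cayley--Hamilton theorem, $j\le d-1$ suffices. Let $Z_\ell\subset\R^d$ be spanned by the columns of all $w\bB$ with $|w|<\ell$. Then $Z_0=\{0\}$ and $Z_{\ell+1}=\Span\bB+\bA Z_\ell+\bC Z_\ell$. These spaces increase strictly until they become constant, so they are constant from $\ell=d$ on. Hence $|w|\le d-1$ suffices too. Each remaining block occurs in $P\mathcal D_k$ with $k=j+1$ or $k=j+|w|+2$, and in both cases $k\le2d$. Conversely, every block of $P\mathcal D_k$ belongs to \eqref{blocks}. The rank condition now follows from Theorem \ref{T:Gram}.
\end{proof}

\begin{remark}
If in addition $\bar\bA$, $\bar\bB$ and $\bar\bC$ vanish, then \eqref{blocks} lists all the matrices $Pw\bB$, and so $\mathscr X=PZ_d$. This is the criterion without mean-field terms in \cite[Section 3.3]{CY}.
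\end{remark}

\subsection{Exact observability of dual system}

The dual system \eqref{DS}, started from $p=P^\top\eta$, is called \emph{exactly observable} if the observation $\K^*\eta=-[\bB^\top]\xi_\eta$ determines $\eta\in\R^n$.

\begin{theorem}\label{T:Obs}
Under (H2) and (H4), the following are equivalent:
\begin{enumerate}[(i).]
\item MF-GBCS \eqref{GBCS} is exactly controllable;
\item the dual system is exactly observable;
\item there is $\delta>0$ with $\|[\bB^\top]\xi_\eta\|^2\ge\delta|\eta|^2$ for all $\eta\in\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{T:Gram} and the last identity in \eqref{KK}, each statement says that the smallest eigenvalue of $\bG$ is positive.
\end{proof}

\section{A control steering the state from $x_0$ to $x_T$}\label{S:steer}

Given $(x_0,x_T)$, put $h=x_0-\LL x_T$ and
\[
g(\eta)=\langle\bG\eta,\eta\rangle+2\langle h,\eta\rangle,\qquad\eta\in\R^n .
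\]
By \eqref{x0}, $\LL x_T$ is the value of $x(0)$ in \eqref{BS} when $v=0$. So $g$ is the function minimized in \cite[Section 4]{CY}.

\begin{theorem}\label{T:Steer}
Under (H2) and (H4), the following are equivalent:
\begin{enumerate}[(i).]
\item MF-GBCS \eqref{GBCS} is exactly controllable;
\item $g$ has a unique minimizer for every $(x_0,x_T)$;
\item $g$ has a unique minimizer for some $(x_0,x_T)$.
\end{enumerate}
When they hold, the minimizer is $\eta^*=-\bG^{-1}h$ and the minimum is $-\langle\bG^{-1}h,h\rangle$. Moreover, let $(y,z)$ solve \eqref{BS} with
\[
v=v^*:=\big\{\bB^\top\Phi^\top+\bar\bB^\top\E\Phi^\top\big\}P^\top\eta^* .
\]
Then the control $u_0$ given by \eqref{u0} steers $x_0$ to $x_T$.
\end{theorem}

\begin{proof}
Since $g$ is convex, its minimizers are the solutions of $\bG\eta=-h$. For any $h$, this equation has exactly one solution if and only if $\bG$ is non-singular. Together with Theorem \ref{T:Gram}, this gives the equivalences and the formulas for the minimizer and the minimum. By \eqref{KK}, $v^*=-\K^*\eta^*$. Hence \eqref{x0} gives $Py(0)=\LL x_T-\bG\eta^*=x_0$, and Lemma \ref{L:red} applies.
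\end{proof}

\end{document}
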